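# Separability with Few Outliers: Nearly Tight Conditional Bounds in Large Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ red and blue points in $\mathbb R^d$, a hyperplane that misclassifies at most $k$ of them, if one exists, can be found in time roughly $nk^d$. In the plane, roughly $n+k^2$ is enough. We show that under the Hitting Set conjecture the product cannot be replaced by a sum in high dimensions. For every $\delta>0$ and $\alpha\ge1$, and every sufficiently large fixed $d$, time $O((nk^d)^{1-\delta})$ does not suffice, even when $n=\lceil k^{\alpha d}\rceil$. The bound also holds for spheres and other convex separators, for linear programming with violations, and for Tukey depth. With $1/\varepsilon$ in place of $k$, it holds for $(1+\varepsilon)$-approximation. For hyperplanes we nearly match this with a randomized algorithm that runs in time $O(n\log n+n/\varepsilon^d)$.

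## 1 Introduction

Let $\mathcal R$ and $\mathcal B$ be collections of *red* and *blue* points in $\mathbb R^d$, with $n$ points in total and with repetitions allowed. Let $\mathcal F$ be a family of *separators*, each having an open *inside* and an open *outside*. The *outliers* of $f\in\mathcal F$ are the red points inside $f$ and the blue points outside it. Write $\mathrm{opt}_{\mathcal F}$ for the least possible number of outliers. The dimension is fixed, and constants in the $O(\cdot)$ notation may depend on it.

For hyperplanes, computing $\mathrm{opt}_{\mathcal F}$ means training a linear classifier with the fewest errors. In the space of separators it becomes *linear programming with violations*: find a point that violates at most $k$ of $n$ given inequalities. A closely related quantity is the *Tukey depth* of a point, the least number of data points in a closed halfspace containing it.

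Matoušek [16] solved linear programming with violations in time $O(nk^{d+1})$. Har-Peled and Koltun [12] used this to find an optimal hyperplane separator. Using [3], they also obtained a $(1+\varepsilon)$-approximation in time $O(n(\varepsilon^{-2}\log n)^{d+1})$, and they asked whether their algorithms can be improved. In the plane, Chan [6] achieved roughly $n+k^2$. The natural goal in general is therefore $n+k^d$, or at least $n+k^{O(d)}$, so that the exponential dependence on $d$ does not multiply the size of the data.

We show that a standard conjecture of fine-grained complexity rules this out. For strings in $\{0,1\}^m$, let $\wedge$ denote the bitwise AND.

**Hypothesis $\mathrm{HS}_t$.** *For every $\gamma>0$ there is a $c$ such that no randomized algorithm solves the following problem in time $O(N^{t+1-\gamma})$. Given lists $A_0,\dots,A_t$ of $N$ strings of length $m=\lceil c\log_2N\rceil$, decide whether there are $a_1\in A_1,\dots,a_t\in A_t$ with $a_0\wedge a_1\wedge\dots\wedge a_t\ne0$ for all $a_0\in A_0$.*

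The case $t=1$ is the *Hitting Set conjecture* of Abboud, Vassilevska Williams and Wang [1], and it is all that our main bound needs. A variant of $t=2$ appears in [5].

Call $\mathcal F$ *admissible* if it has two properties. First, the inside of each separator is convex, and the outside is the complement of its closure. Second, whenever a finite set lies in an open halfspace with the origin on its boundary, some separator has that set inside and the origin outside. Oriented hyperplanes, spheres, slabs, cylinders, convex cones and the family of all convex bodies are admissible. Our results are the following.

- Assume the Hitting Set conjecture, and let $\mathcal F$ be admissible. For all $\delta>0$ and $\alpha\ge1$, and all sufficiently large $d$, one cannot decide whether $\mathrm{opt}_{\mathcal F}\le k$ in time $O((nk^d)^{1-\delta})$, even if $n=\lceil k^{\alpha d}\rceil$. Under $\mathrm{HS}_t$ this extends to $\alpha\ge1/t$ (Theorem 5.1).
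- Under the same conjecture, for all $C$ and $\delta>0$ and all sufficiently large $d$, no exact algorithm runs in time $O(nk^{(1-\delta)d}+k^{Cd})$. Likewise, no $(1+\varepsilon)$-approximation runs in time $O(n/\varepsilon^{(1-\delta)d}+1/\varepsilon^{Cd})$ (Corollary 5.2).
- Under the randomized Strong Exponential Time Hypothesis (SETH), for all $C$ and $\delta>0$ and all sufficiently large $d$, time $O(n^Ck^{(1-\delta)d})$ does not suffice (Theorem 5.3).
- For hyperplanes, a $(1+\varepsilon)$-approximate separator can be found with probability at least $2/3$ in time $O(n\log n+n/\varepsilon^d)$ (Theorem 2.1).

The lower bounds are for randomized algorithms on the word RAM, with integer coordinates of $O(\log n)$ bits. They apply equally to linear programming with violations and to Tukey depth.

The dimension has to grow as $\delta$ shrinks. For small $k$, halfspace range searching reduces the exponent of the product by a factor $1-\Theta(1/d)$, and it gives almost linear time for $k$ up to $n^{\Theta(1/d^2)}$ [6, 16].

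The closest earlier lower bound is that of Munteanu, Omlor and Phillips [18], who derive hardness of essentially $n^d$ from a conjecture on affine degeneracy testing. A bound of that form is compatible with running time $n+k^d$. We know of no earlier lower bound that excludes it.

Our main tool is a geometric reduction (Section 3). With $O(\kappa)$ outliers and $r+1$ auxiliary dimensions, it forces a separator to choose one of $\kappa^r$ *arbitrary* points. The remaining input then tests the chosen point against arbitrary halfspaces. Fixing a variable by pairs of opposite inequalities is a familiar device in hardness proofs [2]. We fix the variables so that all surviving choices are in convex position, which lets us address each choice separately.

We also need to express set intersection in constant dimension (Section 4). The method there is not ours. Chinese remaindering and squaring are due to Williams [22], and the recursion is due to Chen [8]. We attribute the use of number fields for this purpose to Saha, Xu and Ye [19]; related codes appear in [11]. We give a full proof because we need a version with several factors.

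## 2 The Upper Bound

The following algorithm combines the sampling lemma [10] with the thinning argument of Clarkson and Shor [9].

**Theorem 2.1** *Let $\mathcal F$ be the set of oriented hyperplanes in $\mathbb R^d$, and let $0<\varepsilon\le1$. In time $O(n\log n+n/\varepsilon^d)$ one can compute a separator that, with probability at least $2/3$, has at most $(1+\varepsilon)\,\mathrm{opt}_{\mathcal F}$ outliers.*

*Proof:* Write a separator as $y\cdot p=y_0$, scaled so that some $y_i$ with $1\le i\le d$ equals $\pm1$. This gives $2d$ parameter spaces, each a copy of $\mathbb R^d$, in which every input point is a linear inequality. We run the algorithm in all of them and analyze one that contains an optimal separator. Put $k=\mathrm{opt}_{\mathcal F}$. Linear programming detects the case $k=0$, so assume $k\ge1$.

For a feasible set $Q$ of inequalities, let $x(Q)$ be its feasible point of least norm. It can be computed in linear time [17]. By the optimality conditions and Carathéodory's theorem, $x(Q)=x(Q')$ for some $Q'\subseteq Q$ of size at most $d$, called a *basis*.

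A *trial at rate $\rho$* puts each inequality in $Q$ independently with probability $\rho$. If $Q$ is feasible, it counts the outliers of $x(Q)$. A trial takes $O(n)$ time.

**Lemma 2.2** *If $1/(4k)\le\rho\le1/(2k)$, a trial finds a separator with at most $(1+\varepsilon)k$ outliers with probability at least $\frac14(\varepsilon/8d)^d$.*

*Proof:* Let $S$ be the set of inequalities satisfied by an optimal separator. With probability at least $1/2$ we have $Q\subseteq S$, and this event is independent of $Q\cap S$.

Put $\pi=\min\{1,2d/(\varepsilon k)\}$. Generate $Q\cap S$ by first sampling $T\subseteq S$ at rate $\pi$, and then keeping each member of $T$ with probability $\rho/\pi\ge\varepsilon/(8d)$.

For $g\in S$, let $q_g$ be the probability that $x(T\setminus\{g\})$ violates $g$. A member of $T$ with this property lies in every basis of $T$, so $\pi\sum_gq_g\le d$. The expected number of members of $S$ violated by $x(T)$ is thus
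$$(1-\pi)\sum_gq_g\le(1-\pi)d/\pi\le\varepsilon k/2 .$$
With probability at least $1/2$ this number is at most $\varepsilon k$. Given $T$, a fixed basis is kept with probability at least $(\varepsilon/8d)^d$, and then $x(Q\cap S)=x(T)$. ∎

First run $O(1)$ trials at each rate $2^{-j}$, for $1\le j\le\lceil\log_24n\rceil$. By the lemma with $\varepsilon=1$, the best value $k'$ found satisfies $k\le k'\le2k$ with probability at least $0.9$. (If no trial is feasible, take an arbitrary separator.) Then run $O(\varepsilon^{-d})$ trials at rate $1/(2k')$, and return the best separator seen. ∎

**Remark:** For a given budget $k\ge1$, the choice $\varepsilon=1/(k+1)$ decides whether $\mathrm{opt}_{\mathcal F}\le k$ in time $O(n\log n+nk^d)$. The lifting map gives the same bounds for spheres, with $d+1$ in place of $d$.

## 3 Selection by Outliers

Let $x\circ x'$ denote the coordinatewise product. An instance of the *selection problem* consists of nonempty finite sets $X_1,\dots,X_t\subset\mathbb Z^D$ and a polyhedron $P\subseteq\mathbb R^D$ given by $s$ integer inequalities. It asks whether $x_1\circ\dots\circ x_t\in P$ for some choice of $x_j\in X_j$. For $t=1$ it asks whether one of the given points lies in $P$.

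**Theorem 3.1** *Fix positive integers $t,r,D$ and $d>t(r+1+D)$. Let $\kappa\ge2$ be an integer, and consider a selection instance with $|X_j|\le\kappa^r$ whose numbers have at most $L$ bits, where $L\ge\log_2\kappa$. In time $(s+\kappa^r)L^{O(1)}$ one can construct*

- *an integer $k$ with $\kappa\le k\le2tr\kappa$,*
- *a system $\Sigma$ of $s+O(\kappa^r)$ linear inequalities in $t(r+1+D)$ variables, and*
- *collections $\mathcal R,\mathcal B\subset\mathbb Z^d$ of $s+O(\kappa^r)$ points,*

*all described by $O(L)$-bit integers, such that the following are equivalent for every admissible $\mathcal F$:*

1. *The selection instance has a solution.*
2. *Some point violates at most $k$ inequalities of $\Sigma$.*
3. *$\mathrm{opt}_{\mathcal F}\le k$.*
4. *The origin has Tukey depth at most $k$ in $\mathcal B$.*

The proof occupies the rest of this section.

### 3.1 A Grid in Convex Position

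Write $[\kappa]=\{1,\dots,\kappa\}$ and $k_1=2r\kappa-r-1$.

**Lemma 3.2** *There is a system of $4r\kappa+2$ inequalities in $\mathbb R^{r+1}$ with the following properties. Every point violates at least $k_1$ of them. Equality holds at exactly $\kappa^r$ points $\xi(z)$, indexed by $z\in[\kappa]^r$. For each $z$ there is an affine function $\lambda_z$ with $\lambda_z(\xi(z))=0$ and $\lambda_z(\xi(z'))\ge1$ for all $z'\ne z$. All coefficients are explicit rationals of $O(\log\kappa)$ bits.*

*Proof:* Put $W=2r\kappa^2$ and $\varphi(a)=Wa+a^2$. The variables are $\xi_0,\dots,\xi_r$. The *permitted values* of $\xi_i$, for $i\ge1$, are $\varphi(1),\dots,\varphi(\kappa)$. Those of $\xi_0$ are $W,2W,\dots,r\kappa W$.

For each variable $\xi_i$ and each of its permitted values $v$, include both $\xi_i\le v$ and $\xi_i\ge v$. Exactly one of the two is violated unless $\xi_i=v$, in which case neither is. There are $2r\kappa$ pairs. Hence at least $k_1$ of these inequalities are violated, with equality exactly when all $r+1$ variables take permitted values.

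Put $\omega(\xi)=\xi_1+\dots+\xi_r-\xi_0$, and add the two inequalities $0\le\omega(\xi)\le W-1$. If $\xi_i=\varphi(z_i)$ for $i\ge1$ and $\xi_0=Wz_0$, then
$$\omega(\xi)=W(z_1+\dots+z_r-z_0)+\|z\|^2,\qquad z=(z_1,\dots,z_r).$$
Since $0<\|z\|^2<W$, the two inequalities hold exactly when $z_0=z_1+\dots+z_r$. This defines $\xi(z)$, and it gives $\omega(\xi(z))=\|z\|^2$.

Thus a linear function of $\xi$ is a strictly convex function of the index $z$. To use this, put $\rho_i=2z_i/(W+2z_i)\le1/2$ and
$$\lambda_z(\xi)=2\Big(\omega(\xi)-\|z\|^2-\sum_{i=1}^r\rho_i\big(\xi_i-\varphi(z_i)\big)\Big).$$
For $z'=z+g$ we have $\|z'\|^2-\|z\|^2=\sum_i(2z_ig_i+g_i^2)$ and $\varphi(z'_i)-\varphi(z_i)=(W+2z_i)g_i+g_i^2$. Therefore
$$\lambda_z(\xi(z'))=2\sum_i(1-\rho_i)g_i^2 .$$
This is $0$ for $g=0$ and at least $1$ otherwise. ∎

### 3.2 The Linear Program

For each $j\in[t]$, fix a surjection $x_j:[\kappa]^r\to X_j$. Let $U\ge1$ bound the absolute values of all coordinates in the sets $X_j$. The variables of $\Sigma$ are $\xi^{(j)}\in\mathbb R^{r+1}$ and $u_j\in\mathbb R^D$, for $j\in[t]$. Let $u_0$ be the constant all-ones vector. The system has three parts.

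- (a) For each $j$, the inequalities of Lemma 3.2 on $\xi^{(j)}$.
- (b) For all $j\in[t]$, $z\in[\kappa]^r$ and $i\in[D]$, the two inequalities
$$\pm\big(u_{j,i}-x_j(z)_i\,u_{j-1,i}\big)\le2U^t\,\lambda_z(\xi^{(j)}).$$
- (c) The $s$ inequalities stating that $u_t\in P$.

These are linear, since $x_j(z)_i$ is a constant. After clearing denominators, their coefficients have $O(L)$ bits. Put $k=tk_1$, so that $\kappa\le k\le2tr\kappa$.

Suppose a point violates at most $k$ inequalities. Part (a) already uses the whole budget. So $\xi^{(j)}=\xi(z^{(j)})$ for some indices $z^{(j)}$, and all of (b) and (c) hold. The inequalities in (b) with $z=z^{(j)}$ give $u_j=x_j(z^{(j)})\circ u_{j-1}$. By (c), the selected vectors have their product in $P$.

Conversely, given a solution of the selection instance, define $\xi^{(j)}$ and $u_j$ by these same formulas. The inequalities in (b) with $z\ne z^{(j)}$ hold, because the left side is at most $2U^t$ and $\lambda_z\ge1$. Exactly $k$ inequalities are violated. This proves that statements 1 and 2 are equivalent.

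All coordinates of the point just constructed are smaller in absolute value than $Z=U^t+2Wr\kappa+1$.

### 3.3 The Red and Blue Points

Add unused variables, so that $\Sigma$ reads $a_i\cdot y\ge b_i$ with $y\in\mathbb R^{d-1}$.

If a subsystem is infeasible, Farkas' lemma gives multipliers $\mu_i\ge0$, supported on that subsystem, with $\sum\mu_ia_i=0$ and $\sum\mu_ib_i=1$. Take a basic solution of these $d$ equations. By Cramer's rule, $\sum\mu_i<H$ for an explicit integer $H=2^{O(L)}$ that does not depend on the subsystem. So every infeasible subsystem stays infeasible when each $b_i$ is replaced by $b_i-1/H$.

Let $\mathcal B$ consist of the points $(Ha_i,\,1-Hb_i)$, together with $k+1$ copies of each point $(\pm e_l,Z)$, for $l\in[d-1]$. Let $\mathcal R$ consist of $k+1$ copies of the origin.

Assume statement 1, let $y$ be the point constructed in Section 3.2, and put $w=(y,1)$. Then $w\cdot p>0$ for all but at most $k$ blue points $p$. This gives statement 4, and admissibility gives statement 3.

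Now assume statement 3. The origin is not inside the separator, since it carries $k+1$ red points. The inside is open and convex, so its closure lies in a closed halfspace with the origin on its boundary. Hence there is $w=(y,y_0)\ne0$ with $w\cdot p\ge0$ for all but at most $k$ blue points. Statement 4 yields such a $w$ directly.

The repeated blue points force $|y_l|\le Zy_0$ for all $l$, so $y_0>0$. Then $y/y_0$ satisfies all but at most $k$ of the relaxed inequalities. The corresponding subsystem of $\Sigma$ is feasible by the choice of $H$, which is statement 2. This completes the proof of Theorem 3.1. ∎

The instance can be padded to any larger size by adding copies of $(e_1,Z)$ to $\mathcal B$, or copies of $y_1\ge-Z$ to $\Sigma$.

**Remark:** The reduction also has a consequence in an explicit dimension. Given $q$ points and $s$ lines in the plane, all described by $O(\log s)$-bit integers, consider deciding whether every point lies on some line. The condition $(ax+by+c)^2\ge1$ is linear in $(x,y,x^2,xy,y^2)$. Take $t=1$, $D=5$, $r=7$ and $s\approx q^{13/7}$. An algorithm for linear programming with violations in $\mathbb R^{13}$ with running time near $n+k^{13}$ would then solve this problem in time near $s$. The methods for Hopcroft's problem [7] take about $(qs)^{2/3}=s^{40/39}$.

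## 4 Set Intersection in Constant Dimension

**Theorem 4.1** *For every $t\ge1$ and $\eta>0$ there is a $D$ with the following property. For every $m$, after preprocessing in time $O(2^{\eta m})$, one has an integer $\tau$ and can compute from any $a\in\{0,1\}^m$*

- *a vector $f(a)\in\mathbb Z^D$, in time $m^{O(1)}$, and*
- *a set $G(a)\subset\mathbb Z^D$ of $O(2^{\eta m})$ vectors, in time $O(2^{\eta m})$.*

*All these numbers have $O(m)$ bits, and for all $a_0,\dots,a_t$,*
$$a_0\wedge\dots\wedge a_t\ne0\iff\big(f(a_1)\circ\dots\circ f(a_t)\big)\cdot y\ge\tau\ \text{ for all }y\in G(a_0).$$

We construct a number field, encode strings as its integers, and then round. We may assume that $m$ is large.

### 4.1 The Field

We use two published results.

*The Golod–Shafarevich criterion with prescribed splitting* (see [20, Section 5]). Let $K_0$ be a number field with $r_1$ real and $r_2$ complex places, and let $S$ be a finite set of its prime ideals. Suppose the class group modulo the classes of $S$ has $2$-rank at least $2+2\sqrt{|S|+r_1+r_2+1}$. Then $K_0$ has an infinite Galois pro-$2$ extension, unramified at all finite and infinite places, in which every member of $S$ splits completely.

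*Banaszczyk's transference theorem* [4]. The covering radius of a full-rank lattice in $\mathbb R^\nu$, multiplied by the length of a shortest nonzero vector of its dual, is at most $\nu/2$.

For a totally real field $K$ of degree $\nu$, let $\sigma_1,\dots,\sigma_\nu$ be its embeddings into $\mathbb R$. They make its ring of integers $\mathcal O$ a lattice in $\mathbb R^\nu$. Write $\mathrm{Nm}(\beta)=\prod_i\sigma_i(\beta)$.

**Lemma 4.2** *There is an absolute constant $\Delta$ such that, for every prime $p$ and every power of two $h$, some totally real field $K$ of degree $\nu=2h$ has the following properties.*

1. *Its discriminant is at most $\Delta^\nu$.*
2. *It has distinct prime ideals $\mathfrak p_1,\dots,\mathfrak p_h$ above $p$, each of norm at most $p^2$.*
3. *The covering radius of $\mathcal O$ is at most $\Delta\sqrt\nu/2$.*

*For fixed $p$, such a field, an integral basis and the ideals can be found in time $2^{O(\nu^2\log\nu)}$.*

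*Proof:* Let $K_0=\mathbb Q(\sqrt{2\cdot3\cdot5\cdots37})$, in which twelve primes ramify, and let $\Delta^2$ be its discriminant. By genus theory its class group has $2$-rank at least $10$. Let $S$ consist of the one or two primes above $p$. The quotient by $S$ has $2$-rank at least $8>2+2\sqrt5$, so the criterion applies.

An infinite pro-$2$ group has an open subgroup of index $h$. Its fixed field $K$ is unramified over $K_0$ at all places. Hence $K$ is totally real, with discriminant $\Delta^{2h}$. Complete splitting gives property 2.

Property 3 follows from property 1. The dual of $\mathcal O$ is the inverse different, whose nonzero elements satisfy $|\mathrm{Nm}(\beta)|\ge\Delta^{-\nu}$. By the AM–GM inequality they have length at least $\sqrt\nu/\Delta$. Now apply the transference theorem.

To find a field, note that a lattice point nearest to $2\Delta\sqrt\nu\,(1,2,\dots,\nu)$ has distinct conjugates, all of size $O(\nu^{3/2})$. It generates $K$, and the coefficients of its minimal polynomial are bounded by $\nu^{O(\nu)}$. Enumerate all $2^{O(\nu^2\log\nu)}$ monic integer polynomials of degree $\nu$ within this bound. For each irreducible one with only real roots, factor its discriminant by trial division, in time $2^{O(\nu^2\log\nu)}$. The ring of integers and the primes above $p$ can then be computed in polynomial time [15]. Stop when properties 1 and 2 hold. ∎

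### 4.2 The Encoding

Fix a prime $p\ge\Delta$ so large that
$$2000(t+1)^3\,\frac{\log_2p}{p-1}\le\frac\eta3 .\tag{1}$$
Let $h$ be the least power of two with $(p-1)h^3\ge m$. Then $h^3\le8m/(p-1)$, and the field of Lemma 4.2 is found in time $2^{o(m)}$.

Put $e_\ell=(5(t+1)h)^{\ell-1}$. We define maps $E_\ell:\{0,1\}^{h^\ell}\to\mathcal O$ for $0\le\ell\le3$. Let $E_0(0)=0$ and $E_0(1)=1$. For $\ell\ge1$, cut $x$ into $h$ equal pieces $x^1,\dots,x^h$, and choose $E_\ell(x)$ so that
$$E_\ell(x)\equiv E_{\ell-1}(x^u)\pmod{\mathfrak p_u^{e_\ell}}\quad\text{for all }u\in[h],\qquad\frac1\nu\sum_i\sigma_i(E_\ell(x))^2\le\frac{p^{4e_\ell}}4 .\tag{2}$$
The Chinese remainder theorem solves the congruences. Subtracting a nearest point of the lattice $p^{e_\ell}\mathcal O$ preserves them, and leaves a mean square of at most $p^{2e_\ell}\Delta^2/4\le p^{4e_\ell}/4$. A nearest point can be found in time $\nu^{O(\nu)}m^{O(1)}=2^{o(m)}$ [14].

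A *level-$\ell$ sum* is a sum of at most $p-1$ terms, each a product of $t+1$ values of $E_\ell$.

**Lemma 4.3** *For $1\le\ell\le3$ and $u\in[h]$, distinct level-$\ell$ sums are incongruent modulo $\mathfrak p_u^{e_{\ell+1}}$. In particular, there are at most $2^{\eta m/3}$ level-$3$ sums.*

*Proof:* Put $\theta=2/(t+1)\le1$ and $\psi(\beta)=\frac1\nu\sum_i|\sigma_i(\beta)|^\theta$. The function $\psi$ is subadditive. The AM–GM inequality gives
$$\psi(\beta_0\cdots\beta_t)\le\frac1{t+1}\sum_{j=0}^t\frac1\nu\sum_i\sigma_i(\beta_j)^2\qquad\text{and}\qquad|\mathrm{Nm}(\beta)|\le\psi(\beta)^{(t+1)h}.$$
By (2), the difference $\beta$ of two level-$\ell$ sums has $\psi(\beta)\le2(p-1)p^{4e_\ell}/4<p^{5e_\ell}$. Hence $|\mathrm{Nm}(\beta)|<p^{e_{\ell+1}}$. A nonzero element of $\mathfrak p_u^{e_{\ell+1}}$ has norm at least $p^{e_{\ell+1}}$ in absolute value, which proves the first claim.

The number of level-$3$ sums is therefore at most $|\mathcal O/\mathfrak p_1^{e_4}|\le p^{250(t+1)^3h^3}$. By (1), this is at most $2^{\eta m/3}$. ∎

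Consider an array of strings $x_{ij}\in\{0,1\}^{h^\ell}$, with $i\in[p-1]$ and $0\le j\le t$. Call it *disjoint* if $x_{i0}\wedge\dots\wedge x_{it}=0$ for every $i$. Its *value* is $\sum_i\prod_jE_\ell(x_{ij})$.

**Lemma 4.4** *For $1\le\ell\le3$, the value of an array determines whether it is disjoint.*

*Proof:* Let $\ell=1$. Modulo $\mathfrak p_u$, the value is the number of rows $i$ in which all $t+1$ strings have a $1$ in position $u$. This number lies between $0$ and $p-1$, so it belongs to $\mathfrak p_u$ only if it is zero.

Let $\ell>1$. The $u$-th pieces of the strings form an array of level $\ell-1$. Its value is congruent to the value of the whole array modulo $\mathfrak p_u^{e_\ell}$, and by Lemma 4.3 this residue determines it. The whole array is disjoint exactly when all $h$ smaller arrays are, so induction applies. ∎

### 4.3 From the Field to Halfspaces

Let $V$ be the set of values of disjoint arrays of level $3$. To compute it, tabulate $E_3$ and list the products $\prod_jE_3(x_j)$ with $x_0\wedge\dots\wedge x_t=0$. There are $2^{(t+1)h^3}\le2^{\eta m/3}$ tuples to examine. Then form the $(p-1)$-fold sumset of this list, removing duplicates after each addition. By Lemma 4.3, every intermediate set has at most $2^{\eta m/3}$ elements. The total time is $2^{2\eta m/3+o(m)}$.

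Pad each $a\in\{0,1\}^m$ with zeros, and cut it into strings $a^1,\dots,a^{p-1}$ of length $h^3$. Put
$$F(a)=\big(1,\ \sigma_1(E_3(a^1)),\ \dots,\ \sigma_1(E_3(a^{p-1}))\big)\in\mathbb R^p .$$
For $v\in V$, let $F_v(a)$ be the same vector with first coordinate $-\sigma_1(v)$. If $\beta$ is the value of the array $(a_j^i)$, then
$$\big(F(a_1)\circ\dots\circ F(a_t)\big)\cdot F_v(a_0)=\sigma_1(\beta-v).\tag{3}$$
By Lemma 4.4, $a_0\wedge\dots\wedge a_t\ne0$ exactly when $\beta\notin V$, that is, when (3) is nonzero for every $v\in V$.

By (2), all conjugates of $\beta-v$ have absolute value $2^{O(h^2)}$. If $\beta\ne v$, their product is a nonzero integer, and so $|\sigma_1(\beta-v)|\ge2^{-O(h^3)}=2^{-O(m)}$.

Replace every vector $x$ in (3) by $x\otimes x\in\mathbb R^D$, where $D=p^2$. This squares the right side. The result is either $0$ or at least $\zeta$, for an explicit power of two $\zeta=2^{-O(m)}$.

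Finally, multiply each vector by a power of two $\Lambda$, and round its entries to integers with error at most $1$. This defines $f(a)$ from $F(a)$, and $G(a)$ from the vectors $F_v(a)$. The rounding changes the product by at most $\Lambda^t2^{O(m)}$. This is less than $\Lambda^{t+1}\zeta/2$ for a suitable $\Lambda=2^{O(m)}$. The threshold $\tau=\Lambda^{t+1}\zeta/2$ completes the proof of Theorem 4.1. ∎

## 5 The Lower Bounds

Throughout this section, $\mathcal F$ is any admissible family in $\mathbb R^d$. Given $t$ and $D$, we apply Theorem 3.1 with $r=\lfloor(d-1)/t\rfloor-D-1$. For large $d$ this is positive, and
$$r\le d/t-1,\qquad d-rt\le t(D+2).\tag{4}$$
Each call to a randomized algorithm is repeated $O(\log N)$ times, so that all answers are correct with high probability. The notation $\tilde O$ hides polylogarithmic factors.

### 5.1 The Product $nk^d$

**Theorem 5.1** *Assume $\mathrm{HS}_t$. For all $\delta>0$ and $\alpha\ge1/t$ there is a $d_0$ such that, for every fixed $d\ge d_0$, no algorithm decides whether $\mathrm{opt}_{\mathcal F}\le k$ in time $O((nk^d)^{1-\delta})$. This holds even for inputs with $n=\lceil k^{\alpha d}\rceil$ and $O(\log n)$-bit integer coordinates. The same is true of linear programming with $k$ violations, and of deciding whether a point has Tukey depth at most $k$.*

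*Proof:* Decreasing $\delta$ strengthens the claim, so assume $\delta<1$ and $\delta\alpha\le1$. Choose the constants in the following order.

- Put $\eta=\delta/(4(t+1))$.
- Let $c$ be given by $\mathrm{HS}_t$ for $\gamma=\delta/5$.
- Let $D$ be given by Theorem 4.1 for $t$ and $\eta/(2c)$.
- Let $d_0$ be so large that $r\ge1$ and $t(D+2)\le\delta\alpha d/2$ for all $d\ge d_0$.

Suppose an algorithm as in the statement exists for some $d\ge d_0$, and take an instance $A_0,\dots,A_t$. Put $X_j=f(A_j)$ for $j\ge1$. Let $P$ be defined by the inequalities $u\cdot y\ge\tau$, for all $y\in G(a_0)$ and $a_0\in A_0$. There are $s=O(N^{1+\eta/2})$ of them, and all numbers have $O(\log N)$ bits. By Theorem 4.1, this selection instance has the same answer as the original instance.

Let $\kappa$ be the least integer with $\kappa^{\alpha d}\ge N^{1+\eta}$. Split each $X_j$ into at most $\lceil N/\kappa^r\rceil$ groups of size at most $\kappa^r$. For every choice of one group from each $X_j$, apply Theorem 3.1 with the polyhedron $P$.

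Each resulting instance has $k=\Theta(\kappa)$. Since $r\le\alpha d-1$, it has $s+O(\kappa^r)=o(\kappa^{\alpha d})$ points. Pad it to $n=\lceil k^{\alpha d}\rceil=\Theta(N^{1+\eta})$ points and run the algorithm. The original answer is yes exactly when one of these calls answers yes.

There are $O((n/\kappa^r)^t)$ instances. Constructing and solving them takes time
$$\tilde O\Big((n/\kappa^r)^t\big((n\kappa^d)^{1-\delta}+n\big)\Big)=\tilde O\Big(n^{t+1}\big(n^{-\delta}\kappa^{d-rt}+\kappa^{-rt}\big)\Big).$$
By (4) and the choice of $d_0$, we have $d-rt\le\delta\alpha d/2\le d/2$. Hence also $rt\ge d/2\ge\delta\alpha d/2$. Since $\kappa^{\delta\alpha d/2}=\Theta(n^{\delta/2})$, the total time is
$$\tilde O\big(n^{t+1-\delta/2}\big)=\tilde O\big(N^{t+1-\delta/4}\big).$$
This contradicts the choice of $c$. For the other two problems, use statements 2 and 4 of Theorem 3.1. ∎

**Corollary 5.2** *Assume the Hitting Set conjecture. For all $C\ge1$ and $0<\delta<1$, and every sufficiently large fixed $d$:*

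1. *$\mathrm{opt}_{\mathcal F}$ cannot be computed in time $O(nk^{(1-\delta)d}+k^{Cd})$, where $k=\max\{1,\mathrm{opt}_{\mathcal F}\}$.*
2. *A value between $\mathrm{opt}_{\mathcal F}$ and $(1+\varepsilon)\,\mathrm{opt}_{\mathcal F}$ cannot be computed, for $\varepsilon$ given in the input, in time $O(n/\varepsilon^{(1-\delta)d}+1/\varepsilon^{Cd})$.*

*Proof:* Either algorithm decides whether $\mathrm{opt}_{\mathcal F}\le k$ for a given budget $k$. Stop the first one, and answer no, if it exceeds its time bound for that budget. Run the second with $\varepsilon=1/(k+1)$, and test whether its output is less than $k+1$.

When $n=\lceil k^{Cd}\rceil$, the time used is $O(k^{(C+1-\delta)d})=O\big((nk^d)^{1-\delta/(C+1)}\big)$. This contradicts Theorem 5.1 with $t=1$ and $\alpha=C$. ∎

**Remark:** For hyperplanes, an *additive* error of $\varepsilon n$ can be achieved in time $O(n)+1/\varepsilon^{O(d)}$ by solving the problem on a random sample. Under the conjecture, relative error admits no bound of this form.

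### 5.2 The Exponent of $k$

If only the exponent of $k$ is at issue, SETH suffices. Randomized SETH implies the following [13, 21]. For every $t\ge2$ and $\gamma>0$ there is a $c$ such that no randomized algorithm decides in time $O(N^{t-\gamma})$ whether $t$ lists of $N$ strings of length $\lceil c\log_2N\rceil$ contain strings, one from each list, whose AND is zero.

**Theorem 5.3** *Assume randomized SETH. For all $C\ge1$ and $0<\delta<1$, and every sufficiently large fixed $d$, none of the three decision problems of Theorem 5.1, with no restriction relating $n$ and $k$, can be solved in time $O(n^Ck^{(1-\delta)d})$.*

*Proof:* Fix an integer $t\ge(C+3)/\delta$. Take $c$ for $\gamma=1/2$, and take $D$ from Theorem 4.1 for $\eta=1/c$. Let $d$ be so large that $r\ge1$ and $d/r\le t+1$.

Let $a_0$ be the all-ones string. Then $a_1\wedge\dots\wedge a_t=0$ exactly when $f(a_1)\circ\dots\circ f(a_t)$ lies in one of the $O(N)$ halfspaces $u\cdot y\le\tau-1$, with $y\in G(a_0)$. For each such halfspace, apply Theorem 3.1 with $s=1$ and $\kappa=\lceil N^{1/r}\rceil$. This gives $n=O(N)$ and $k=O(N^{1/r})$.

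Each call takes time $O(N^{C+(1-\delta)(t+1)})=O(N^{t-2})$. The total is $\tilde O(N^{t-1})$, a contradiction. ∎

## 6 Discussion and Open Problems

Under the Hitting Set conjecture, and for $n=\lceil k^{\alpha d}\rceil$ with fixed $\alpha\ge1$, separation by a hyperplane with $k$ outliers takes time $(nk^d)^{1-o(1)}$, where the $o(1)$ term vanishes as $d$ grows. Our threshold $d_0$ depends on the constant $c$ of the conjecture and is not explicit. What is the least dimension in which time near $n+k^d$ is impossible? The remark in Section 3 gives evidence that it is at most $13$.

Consider algorithms with running time almost linear in $n$, plus $k^{e(d)}$. Range searching gives $e(d)=O(d^2)$, while Theorem 5.1 conditionally forces $e(d)/d\to\infty$. What is the true growth of $e(d)$?

For $n<k^d$, our product bound needs $\mathrm{HS}_t$ with $t>1$. Does the Hitting Set conjecture alone suffice there?

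Finally, for slabs, cylinders and cones we have only lower bounds. Can their additional freedom be used to prove stronger ones?

## References

[1] A. Abboud, V. Vassilevska Williams, and J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. In *Proc. 27th ACM-SIAM Sympos. Discrete Algorithms*, 2016.

[2] E. Amaldi and V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoret. Comput. Sci.*, 147:181–210, 1995.

[3] B. Aronov and S. Har-Peled. On approximating the depth and related problems. *SIAM J. Comput.*, 38:899–921, 2008.

[4] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 296:625–635, 1993.

[5] K. Bringmann and B. R. Chaudhury. Polyline simplification has cubic complexity. In *Proc. 35th Sympos. Comput. Geom.*, 2019.

[6] T. M. Chan. Low-dimensional linear programming with violations. *SIAM J. Comput.*, 34:879–893, 2005.

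[7] T. M. Chan and D. W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. In *Proc. 33rd ACM-SIAM Sympos. Discrete Algorithms*, 2022.

[8] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory Comput.*, 16(4):1–50, 2020.

[9] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4:387–421, 1989.

[10] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25:569–590, 2001.

[11] V. Guruswami. Constructions of codes from number fields. *IEEE Trans. Inform. Theory*, 49:594–603, 2003.

[12] S. Har-Peled and V. Koltun. Separability with outliers. In *Proc. 16th Internat. Sympos. Algorithms Comput.*, 2005.

[13] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63:512–530, 2001.

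[14] R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.*, 12:415–440, 1987.

[15] H. W. Lenstra, Jr. Algorithms in algebraic number theory. *Bull. Amer. Math. Soc.*, 26:211–244, 1992.

[16] J. Matoušek. On geometric optimization with few violated constraints. *Discrete Comput. Geom.*, 14:365–384, 1995.

[17] N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. Assoc. Comput. Mach.*, 31:114–127, 1984.

[18] A. Munteanu, S. Omlor, and J. M. Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061, 2026.

[19] B. Saha, Y. Xu, and C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. Preprint, 2026. (Cited from memory, for attribution only.)

[20] M. A. Tsfasman and S. G. Vlăduţ. Infinite global fields and the generalized Brauer–Siegel theorem. *Moscow Math. J.*, 2:329–402, 2002.

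[21] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 348:357–365, 2005.

[22] R. Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. In *Proc. 29th ACM-SIAM Sympos. Discrete Algorithms*, 2018.
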